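\documentclass[12pt]{iopart}
\usepackage{iopams}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sv}{\sigma_{\mathrm{v}}}

\begin{document}

\title{Information machines with a one-bit sensor: maximum power and quantum query complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study finite-time information machines whose controller has noisy access to one binary observable of an arbitrary finite system, classical or quantum. The system obeys a weak-coupling master equation in which this observable stays dephased, and the controller may apply any Hamiltonian that commutes with it. For symmetric transition rates we prove that the optimal control problem reduces exactly to that of a two-state machine, for every measurement error, period and memory. The system enters only through one effective rate $\lambda$, and the maximum power is $2\lambda k_BT/e$. We then ask how much maximum power can be gained by measuring a Boolean function $F$ of $N$ bits in place of the best single bit. For symmetric rates, the largest gain over all classical networks is exactly the positive-weight adversary bound of $F$, and the largest gain over all quantum systems is exactly the square of the general adversary bound. Up to universal constants, the quantum gain is therefore the squared quantum query complexity of $F$. This last statement holds for Metropolis rates as well.
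\end{abstract}

\section{Introduction}

A controller that observes a system in a heat bath can convert heat into work \cite{szil29}. The second law with feedback bounds this work by the information acquired \cite{cao09,saga10}. It does not say how fast a given system with a given sensor can deliver the work. That depends on the kinetics, and it is a main concern of current work on information engines \cite{buis24}.

With imperfect measurements, maximizing the power is a control problem on the space of conditional distributions. Bauer, Barato and Seifert \cite{baue14} analyzed it for two states, with a protocol that depends on all past measurements and is optimal within each period. Bechhoefer \cite{bech15} related their machine to hidden Markov models. Other solved cases mostly concern harmonic traps \cite{tagh21,saha22,pani26}, and finite-time feedback in jump processes has been optimized in \cite{naga25}. For a many-body system seen through a coarse sensor the problem looks much harder. The controller might, for instance, store information in the unobserved degrees of freedom, or use them to scan many subsystems with one sensor.

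Many-body systems are also where large power is expected. Collective effects reduce dissipation \cite{taji21,rola23}, and symmetry gives attainable bounds on the enhancement of jump rates \cite{funo25}. Information engines that benefit from a collective coupling to the bath have been constructed in \cite{jase23,oki26,liu26}, and benefits of collective measurements have been found in \cite{liuk26,akor26}. The general trade-off of \cite{liu26} bounds the power through a mobility that itself depends on the protocol. To our knowledge, neither the optimal power for a general system with a prescribed noisy sensor, nor the largest advantage that a prescribed collective observable can give, has been determined.

Here we answer both questions for binary observables, within the weak-coupling description and with unrestricted control of the Hamiltonian at fixed value of the observable. For symmetric rates, every finite system is equivalent to a two-state system with an effective rate $\lambda$. The equivalence holds at any noise level and period, and it preserves the memory of the controller. For the Metropolis rates of \cite{baue14} it holds under a regularity condition, which is met whenever the bath couples through a single operator.

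The effective rate connects thermodynamics with the complexity of the measured observable. For symmetric rates, the largest factor by which measuring a Boolean function $F$ can raise the maximum power above that for each of its input bits is $\Adv^+(F)$ for classical networks and $\Adv^\pm(F)^2$ for quantum systems. These are the two adversary bounds of quantum computing. The second one equals, up to constants, the number $Q(F)$ of queries that a quantum computer needs to evaluate $F$ \cite{hoye07,reic11}. We show that the quantum gain is of order $Q(F)^2$ also for Metropolis rates, with no regularity condition.

Sec.~\ref{sec2} defines the model. The reduction is proved in Sec.~\ref{sec3} and the maximum power is obtained in Sec.~\ref{sec4}. Sec.~\ref{sec5} treats the gain from collective measurements, and Sec.~\ref{sec6} contains concluding remarks. Two protocols needed for lower bounds are analyzed in the appendices.

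\section{Many-state finite-time process}
\label{sec2}

\subsection{Model}

We use units with $k_BT=\hbar=1$. The system has Hilbert space dimension $D<\infty$ and couples to the bath through finitely many fixed Hermitian operators $A_\nu$. The measured observable is a projector $f$, and we write $\Pi_1=f$ and $\Pi_0=1-f$. Their ranges are the two \emph{sectors}.

The controller may apply any bounded measurable protocol $H_\tau$ with $[H_\tau,f]=0$, so that only the bath can change $f$. For the whole run, it may also confine the system by infinite energies to a subspace that is invariant under $f$ and meets both sectors. The $A_\nu$ are then compressed to this subspace.

The instantaneous Hamiltonian defines jump operators through
\begin{equation}
e^{iHs}\,\Pi_{c'}A_\nu\Pi_c\,e^{-iHs}=\sum_\omega e^{i\omega s}L^{c'c}_{\nu\omega},
\label{jump}
\end{equation}
where $\omega$ is the energy absorbed in the jump. We take the weak-coupling master equation \cite{davi78} as the definition of the dynamics,
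\begin{equation}
\dot\rho=-i[H,\rho]+\sum_{\nu,\omega,c,c'}\gamma(\omega)\left(L\rho L^\dagger-\frac12\{L^\dagger L,\rho\}\right),
\label{master}
\end{equation}
with $L=L^{c'c}_{\nu\omega}$. Resolving the jumps by sector expresses our assumption that the measured bit stays dephased. The state commutes with $f$ at all times, so measuring $f$ supplies no energy. Coherence and entanglement within a sector are unrestricted.

The rate law $\gamma$ is continuous and positive, and obeys detailed balance, $\gamma(-\omega)=e^{\omega}\gamma(\omega)$. Our two main cases are
\begin{equation}
\gamma(\omega)=e^{-\omega/2}\qquad\textrm{and}\qquad\gamma(\omega)=\min\{1,e^{-\omega}\}.
\end{equation}
We call the first \emph{symmetric} rates. They keep the product of forward and backward rates fixed, as in \cite{reml21}. The second are the \emph{Metropolis} rates used in \cite{baue14}.

A \emph{classical network} has states $x$, symmetric weights $k_{xy}\ge0$, diagonal observables, and one coupling operator $\sqrt{k_{xy}}\,(|x\rangle\langle y|+|y\rangle\langle x|)$ for each edge. For diagonal $H$ and $\rho$, equation (\ref{master}) is then the usual master equation with rates $k_{xy}\gamma(E_y-E_x)$. The \emph{two-state system with rate} $\lambda$ is a single edge of weight $\lambda$. With $H=E_\tau f$, its occupation probabilities obey
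\begin{equation}
\dot p_1=\lambda\left[\gamma(E_\tau)p_0-\gamma(-E_\tau)p_1\right].
\label{two}
\end{equation}

\subsection{Measurements and feedback}

Time is divided into periods of length $t$. At the start of period $i$ the controller updates a finite memory from $m_{i-1}$ to $m_i$ with probability $M_i(m_i|m_{i-1},c)$, where $c$ is the value of $f$. It then applies a protocol that depends on $i$ and $m_i$. The kernels $M_i$ describe both the noise and the data processing, and we refer to them as the \emph{controller}. The memory may grow with $i$. Memory-less machines, finite automata and machines that keep every reading are all included.

We assume that no reading is conclusive, which means that $M_i(m'|m,0)$ and $M_i(m'|m,1)$ vanish together. The initial state may be chosen freely among the states that commute with $f$ and have full rank on the accessible subspace. The state conditioned on the memory then always has full rank, because within a period $\rho_\tau\ge U\rho_0U^\dagger$, where $U$ is the invertible propagator without jumps.

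As in \cite{baue14}, the Hamiltonian is set to zero between periods. The mean work extracted in $n$ periods thus equals the absorbed heat,
\begin{equation}
W_n=\int_0^{nt}\langle\tr H\dot\rho\rangle\,\rmd\tau .
\end{equation}
Brackets denote the average over the memory, and time integrals exclude the updates.

We consider two optimal powers. For a controller that stores all readings, each independently wrong with probability $0<\epsilon<1/2$, we define
\begin{equation}
P(t,\epsilon)\equiv\limsup_{n\to\infty}\frac{\sup W_n}{nt},
\end{equation}
where the supremum is over protocols, confinement and initial state. Optimizing also over the period and the controller gives the \emph{maximum power}
\begin{equation}
P_{\max}(f)\equiv\limsup_{\mathcal T\to\infty}\frac{1}{\mathcal T}\sup_{nt=\mathcal T}W_n .
\label{pmax}
\end{equation}
For constant $f$ it is defined to be zero. As usual for information machines, the cost of operating the controller is not subtracted.

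\subsection{Entropy balance}

Fix a time and a memory state. Choose an eigenbasis of $\rho$ that consists of vectors $|x\rangle$ in sector 0 and vectors $|y\rangle$ in sector 1. Write the eigenvalues as $p_0a_x$ and $p_1b_y$, where $p_c=\tr\Pi_c\rho$. A \emph{visible link} $\ell=(\nu,\omega,x,y)$ has weight $\kappa_\ell\equiv|\langle y|L^{10}_{\nu\omega}|x\rangle|^2>0$ and carries the fluxes
\begin{equation}
j^+_\ell=\kappa_\ell\gamma(\omega)p_0a_x\qquad\textrm{and}\qquad j^-_\ell=\kappa_\ell\gamma(-\omega)p_1b_y .
\label{flux}
\end{equation}
Their sum gives $\dot p_1=\sum_\ell(j^+_\ell-j^-_\ell)$. Links within a sector are defined in the same way.

Let $S$ be the von Neumann entropy. By (\ref{master}), a flux $j$ that leads from an eigenvalue $r$ to an eigenvalue $r'$ contributes $j\ln(r/r')$ to $\dot S$. Since $[H,L]=\omega L$, it contributes $j\omega$ to $\tr H\dot\rho$. By detailed balance, each link therefore adds $(j^+-j^-)\ln(j^+/j^-)\ge0$ to $\dot S-\tr H\dot\rho$ \cite{funo19}. Keeping only the visible links, as in classical coarse graining \cite{espo12}, we obtain
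\begin{equation}
\tr H\dot\rho\le\dot S-\sv,\qquad\sv\equiv\sum_\ell(j^+_\ell-j^-_\ell)\ln\frac{j^+_\ell}{j^-_\ell}.
\end{equation}

Now split $S=h+S_{\mathrm{hid}}$, where $h\equiv-\sum_cp_c\ln p_c$ and $S_{\mathrm{hid}}\equiv\sum_cp_cS(\Pi_c\rho/p_c)$. The state given $(c,m_i)$ is a mixture of the states given $(c,m_{i-1})$. By concavity of $S$, an update cannot decrease $\langle S_{\mathrm{hid}}\rangle$. As $0\le S_{\mathrm{hid}}\le\ln D$, its changes within the periods add up to at most $\ln D$. Hence
\begin{equation}
W_n\le\int_0^{nt}\langle\dot h-\sv\rangle\,\rmd\tau+\ln D .
\label{balance}
\end{equation}
For a two-state system, $W_n$ equals the integral.

The weights $\kappa_\ell$ depend on the protocol, but they can be bounded independently of it. Let $B_\nu\equiv\Pi_1A_\nu\Pi_0$, and for any orthonormal bases of the two sectors put
\begin{equation}
k_{xy}\equiv\sum_\nu|\langle y|B_\nu|x\rangle|^2 .
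\label{kxy}
\end{equation}
By (\ref{jump}), $\sum_{\nu,\omega}\kappa_\ell$ is the average over $s$ of $k_{xy}$ evaluated in the rotated bases $e^{-iHs}|x\rangle$ and $e^{-iHs}|y\rangle$. For any coefficients $w_{xy}\ge0$ it follows that
\begin{equation}
\sum_\ell\kappa_\ell w_{xy}\le\max_{\mathrm{bases}}\sum_{x,y}k_{xy}w_{xy}.
\label{rule}
\end{equation}
This also holds for a confined system, since bases of a subspace can be completed.

\section{Reduction to two states}
\label{sec3}

\subsection{Effective rate}

Consider the map $\cK(Z)\equiv\sum_\nu B_\nu ZB_\nu^\dagger$ and its adjoint $\cK^\dagger(Z)=\sum_\nu B_\nu^\dagger ZB_\nu$. The \emph{effective rate} is the largest singular value of $\cK$ with respect to the Hilbert--Schmidt norm $\|\cdot\|_2$, that is,
\begin{equation}
\lambda(f)\equiv\Big\|\sum_\nu B_\nu\otimes\overline{B_\nu}\Big\| .
\label{lambda}
\end{equation}
Its square root is the norm of $(B_\nu)$ in Pisier's operator Hilbert space \cite{pisi96}. If $\lambda=0$, there are no visible links and the power vanishes by (\ref{balance}). We therefore assume $\lambda>0$ in this section and the next.

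Since $\cK$ preserves Hermiticity, its leading singular vectors $Z,Z'$ can be taken Hermitian. Splitting them into positive and negative parts gives $\tr Z'\cK(Z)\le\tr|Z'|\cK(|Z|)$, so they can be taken positive. Thus there are operators $\Psi_c\ge0$ on the two sectors with
\begin{equation}
\cK(\Psi_0)=\lambda\Psi_1,\qquad\cK^\dagger(\Psi_1)=\lambda\Psi_0,\qquad\tr\Psi_c^2=1 .
\label{perron}
\end{equation}
Writing positive operators in their eigenbases, we also find
\begin{equation}
\lambda=\max\sum_{x,y}k_{xy}\sqrt{a_xb_y},
\label{variational}
\end{equation}
where the maximum is over bases and probability vectors $a,b$. For a single coupling operator, $\lambda=\|B\|^2$. For a classical network, $\cK(Z)=\sum k_{xy}Z_{xx}|y\rangle\langle y|$, so $\lambda$ is the largest eigenvalue of the weight matrix after deleting the edges that leave $f$ unchanged.

For Metropolis rates we need one more notion. Let $d$ be the larger of $\|\cK(\Pi_0)\|$ and $\|\cK^\dagger(\Pi_1)\|$. It bounds all row and column sums of $k_{xy}$, so $\lambda\le d$. We call $f$ \emph{regular} if there are nonzero projectors $\Omega_c\le\Pi_c$ with
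\begin{equation}
\cK(\Omega_0)=d\,\Omega_1\qquad\textrm{and}\qquad\cK^\dagger(\Omega_1)=d\,\Omega_0 .
\end{equation}
Evaluating $\tr\Omega_1\cK(\Omega_0)$ in two ways shows that these projectors have equal rank. For regular $f$ we thus have $\lambda=d$, and we choose $\Psi_c=\Omega_c/\sqrt{\tr\Omega_c}$. With a single coupling operator every $f$ is regular, as one sees by projecting on a leading pair of singular vectors of $B$.

\subsection{Equivalence of machines}

\begin{theorem}
\label{th1}
Let the rates be symmetric, or let them be Metropolis rates with $f$ regular. Fix the period and the controller.

(a) For every machine on the full system there is a machine on the two-state system with rate $\lambda$ and the same rate law that has the same joint distribution of $f$ and the memory at every time. For every $n$, its work is at least $W_n-\ln D$.

(b) Conversely, let $E_\tau$ be any feedback protocol of this two-state system. Confine the full system to the support of $\Psi_0+\Psi_1$, start it in $p_0\Psi_0^2+p_1\Psi_1^2$, and apply
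\begin{equation}
H_\tau=-2\ln(\Psi_0+\Psi_1)+E_\tau f .
\label{protocol}
\end{equation}
This machine has the same joint distributions as the two-state machine, and the same work up to at most $\ln D$.
\end{theorem}

In particular, if $P_2$ denotes the optimal power of the two-state system with unit rate, then
\begin{equation}
P(t,\epsilon)=\lambda\,P_2(\lambda t,\epsilon).
\label{scaling}
\end{equation}
The same rescaling holds under any restriction on the memory. The optimal machine needs only a static Hamiltonian and one field conjugate to $f$. The static part is independent of the period, the noise and the memory. For a classical network it is the landscape of the maximal-entropy random walk \cite{burd09} on the edges that change $f$. Transitions within a sector, however fast, cannot increase the power.

\emph{Proof of (a) for symmetric rates.} Put $J_\ell=j_\ell^+-j_\ell^-$ and $K_\ell=(j_\ell^+j_\ell^-)^{1/2}$. A link then dissipates $\varphi(J_\ell,K_\ell)$, where
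\begin{equation}
\varphi(J,K)\equiv2J\,\mathrm{arsinh}\frac{J}{2K}.
\label{phi}
\end{equation}
The function $u\,\mathrm{arsinh}\,u$ is convex. Hence $\varphi$ is convex and homogeneous of degree one, and therefore subadditive. It is also nonincreasing in $K$. Equations (\ref{flux}), (\ref{rule}) and (\ref{variational}) give $\sum_\ell K_\ell\le\lambda\sqrt{p_0p_1}$. We conclude that
\begin{equation}
\sv\ge\varphi\big(\dot p_1,\lambda\sqrt{p_0p_1}\big).
\label{mindiss}
\end{equation}
For each memory state, define $E_\tau$ by requiring that (\ref{two}) reproduce the given $p_1(\tau)$. The solution is unique. It is bounded, because $\dot p_1$ is bounded and $p_0p_1$ stays away from zero within a period. The dissipation of this two-state system is the right side of (\ref{mindiss}). The updates depend on the system only through $f$, so by induction the joint distributions agree in all periods. Inequality (\ref{balance}) now gives the claim.

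\emph{Proof of (a) for Metropolis rates.} Let $J^\pm=\sum_\ell j^\pm_\ell$. Since $\gamma\le1$, inequality (\ref{rule}) gives $J^+\le dp_0$ and $J^-\le dp_1$. The log-sum inequality gives $\sv\ge(J^+-J^-)\ln(J^+/J^-)$. Now add the same amount to $J^+$ and $J^-$ until one of them reaches its bound. This preserves $\dot p_1$ and does not increase the last expression. The resulting fluxes are those of (\ref{two}) with $\lambda=d$ and some $E_\tau$. This energy is bounded because the ratios $j_\ell^+/j_\ell^-$ are bounded above and away from zero. The argument concludes as before.

\emph{Proof of (b).} We show that $\rho=p_0\Psi_0^2+p_1\Psi_1^2$ solves (\ref{master}). This state commutes with $H$. Within each sector it is proportional to $e^{-H}$, so the jumps inside a sector leave it unchanged by detailed balance.

Write $\Psi_0=\sum\psi\,\pi_\psi$ and $\Psi_1=\sum\psi'\pi'_{\psi'}$ in terms of spectral projectors. A jump from $\psi$ to $\psi'$ has $\omega=E+2\ln(\psi/\psi')$, and hence $\gamma(\omega)=\gamma(E)\psi'/\psi$. For Metropolis rates this holds because $\psi'=\psi$ in the regular case. Summing over the jumps from sector 0 to sector 1 and using (\ref{perron}), we obtain
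\begin{eqnarray}
\sum\gamma(\omega)L\rho L^\dagger=p_0\gamma(E)\sum_{\psi'}\psi'\,\pi'_{\psi'}\cK(\Psi_0)\pi'_{\psi'}=\lambda\gamma(E)p_0\Psi_1^2,\\
\sum\gamma(\omega)L^\dagger L=\gamma(E)\sum_\psi\psi^{-1}\pi_\psi\cK^\dagger(\Psi_1)\pi_\psi=\lambda\gamma(E)\sum_\psi\pi_\psi .
\end{eqnarray}
The reverse jumps give the same formulas with the sectors exchanged and $E\to-E$. Thus $\rho$ keeps its form and $p_1$ obeys (\ref{two}). An update of the memory also preserves this form.

Finally, $\tr H\dot\rho=[E+S(\Psi_1^2)-S(\Psi_0^2)]\dot p_1$. The term with $E$ gives the work of the two-state machine. Since updates do not change $\langle p_1\rangle$, the remaining term integrates to at most $\ln D$ in absolute value. \hfill$\square$

\section{Maximum power}
\label{sec4}

\subsection{Kinetic and informational limits}

The readings have the Shannon capacity $C\equiv\ln2+\epsilon\ln\epsilon+(1-\epsilon)\ln(1-\epsilon)$, and we write $R\equiv C/t$. For Metropolis rates without regularity, the role of $\lambda$ is taken by
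\begin{equation}
\mu(f)\equiv\max\sum_{x,y}k_{xy}\,a_x\ln\left(1+\frac{b_y}{a_x}\right).
\label{mu}
\end{equation}
Here the maximum is over bases, probability vectors $a,b$, and the two ways of labeling the sectors.

\begin{theorem}
\label{th2}
(a) For symmetric rates and every $0<\epsilon<1/2$,
\begin{equation}
P_{\max}=\lim_{t\to0}P(t,\epsilon)=\frac{2\lambda}{e}.
\label{law}
\end{equation}
For every period, $P(t,\epsilon)\ge R\,(1-2\sqrt{R/\lambda})$ and
\begin{equation}
\min\left\{\frac R3,\frac{\lambda}{27}\right\}\le P(t,\epsilon)\le\min\left\{R,\frac{2\lambda}{e}\right\}.
\label{minlaw}
\end{equation}

(b) For Metropolis rates, $\mu/(2e+2)\le P_{\max}\le\mu$. If $f$ is regular, then $P_{\max}=\lambda/e$.

(c) For any rate law and a single coupling operator, $\gamma_1\lambda\le P_{\max}\le\gamma_2\lambda$, where
\begin{equation}
\gamma_1\equiv\sup_{E>0}E\gamma(E)\qquad\textrm{and}\qquad\gamma_2\equiv\frac2e\sup_\omega e^{\omega/2}\gamma(\omega).
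\end{equation}
\end{theorem}

The value $1/e$ for the two-state Metropolis system is known \cite{baue14,bech15}. The ratio $\gamma_2/\gamma_1$ is below $1.14$ for an Ohmic bath, $\gamma=\omega/(e^\omega-1)$, and below $1.33$ for Fermi rates, $\gamma=1/(e^\omega+1)$.

\emph{Upper bounds.} Let $u_\ell=j_\ell^+/p_0$ and $v_\ell=j_\ell^-/p_1$. From $\dot h=\dot p_1\ln(p_0/p_1)$ we get
\begin{equation}
\dot h-\sv=p_0\sum_\ell u_\ell\ln\frac{v_\ell}{u_\ell}+p_1\sum_\ell v_\ell\ln\frac{u_\ell}{v_\ell}.
\end{equation}
By (\ref{balance}) and the symmetry between the sectors, it suffices to bound the first sum.

For any rate law, $u\ln(v/u)\le(2/e)\sqrt{uv}\le\gamma_2\kappa_\ell\sqrt{a_xb_y}$. With (\ref{rule}) and (\ref{variational}) this yields $P_{\max}\le\gamma_2\lambda$. Symmetric rates have $\gamma_2=2/e$.

For Metropolis rates, $u\le\kappa_\ell a_x$ and $v\le\kappa_\ell b_y$. The function $u\ln(1+v/u)$ exceeds $u\ln(v/u)$ and increases in both variables, so (\ref{rule}) yields $P_{\max}\le\mu$. Using instead $u\ln(v/u)\le v/e$ gives $P_{\max}\le d/e$.

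Finally, if all readings are stored, each of them lowers $\langle h\rangle$ by at most $C$. Hence $\int\langle\dot h\rangle\rmd\tau\le nC+\ln2$, and $P(t,\epsilon)\le R$.

\emph{Lower bounds.} In the two-state system, lift by a fixed energy $E>0$ the level that the majority of the last $r$ readings report as empty. This level is occupied with probability $q\le\epsilon_r+O(rt)$. Here $\epsilon_r$ is the probability that at least half of $r$ readings are wrong, and the second term accounts for jumps during these readings. Heat is absorbed at the rate $\lambda E[(1-q)\gamma(E)-q\gamma(-E)]$. Taking $t\to0$ and then $r\to\infty$ gives $\liminf_{t\to0}P(t,\epsilon)\ge\gamma_1\lambda$.

We have $\gamma_1=2/e$ for symmetric rates and $\gamma_1=1/e$ for Metropolis rates. Theorem~\ref{th1} then gives (\ref{law}) and the regular case of (b). For (c), we confine the system to a leading pair of singular vectors of $B$, which produces the two-state system with rate $\lambda$ for any rate law. The lower bounds at finite period are proved in \ref{appa}, and the lower bound in terms of $\mu$ in \ref{appb}. \hfill$\square$

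\subsection{One bit versus complete observation}

For a connected classical network with symmetric rates, a well-chosen binary sensor loses little. Let $\Lambda$ be the largest eigenvalue of the full weight matrix, with normalized positive eigenvector $\psi$. For any energies,
\begin{equation}
\sum_yk_{xy}e^{-(E_y-E_x)/2}\left(E_y-E_x+2\ln\frac{\psi_y}{\psi_x}\right)\le\frac2e\sum_yk_{xy}\frac{\psi_y}{\psi_x}=\frac{2\Lambda}{e}.
\end{equation}
The logarithmic terms telescope along a trajectory. Even a controller that knows the whole trajectory therefore obtains a power of at most $2\Lambda/e$ by changing the energies.

Now assign the values of $f$ independently and uniformly at random. Each edge changes $f$ with probability $1/2$, so the trial vector $\psi$ shows that $\lambda(f)\ge\Lambda/2$ for some $f$. By (\ref{law}), fast noisy readings of this one bit give at least half of the power available under complete observation. On a bipartite network, the bit that labels the two parts gives all of it.

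\section{Gain and query complexity}
\label{sec5}

\subsection{Gain from a collective measurement}

Let $F:\mathcal D\to\{0,1\}$ be a nonconstant function on a set $\mathcal D\subseteq\{0,1\}^N$. Consider a system with commuting projectors $g_1,\dots,g_N$ whose joint eigenvalues lie in $\mathcal D$. It may have further degrees of freedom. We compare the collective observable $f=F(g_1,\dots,g_N)$ with the individual bits through the \emph{gain}
\begin{equation}
G(F)\equiv\sup\frac{P_{\max}(f)}{\max_iP_{\max}(g_i)}.
\label{gain}
\end{equation}
The coupling operators are the same in the numerator and the denominator, and the model of Sec.~\ref{sec2} is applied to each observable in turn. The supremum is over all systems for which the denominator is positive. Restricting it to classical networks defines $G_{\mathrm{cl}}(F)$, and restricting it to systems with a single coupling operator defines $G_1(F)$.

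We need the following results on query complexity. Let $\Gamma\ne0$ be a real symmetric matrix on $\mathcal D$ with $\Gamma_{zz'}=0$ whenever $F(z)=F(z')$. Let $\Gamma_i$ retain only its entries with $z_i\ne z'_i$. The general adversary bound is \cite{hoye07}
\begin{equation}
\Adv^\pm(F)\equiv\max_\Gamma\frac{\|\Gamma\|}{\max_i\|\Gamma_i\|}.
\label{adv}
\end{equation}
The positive-weight bound $\Adv^+(F)$ is the same maximum over matrices with nonnegative entries \cite{amba02,barn03}. By semidefinite duality \cite{reic09}, there are real vectors $v_{z,i}$ such that
\begin{equation}
\sum_i\|v_{z,i}\|^2\le\Adv^\pm(F),\qquad\sum_{i:\,z_i\ne z'_i}\langle v_{z',i},v_{z,i}\rangle=1,
\label{dual}
\end{equation}
for all $z$ and for all pairs with $F(z)\ne F(z')$, respectively. For $\Adv^+$ the same holds with nonnegative numbers $v_{z,i}$ and with the second sum at least 1 \cite{spal06}. Finally, let $Q(F)$ be the least number of queries to the bits with which a quantum algorithm evaluates $F$ with error probability at most $1/3$. The ratio $Q(F)/\Adv^\pm(F)$ lies between two positive universal constants \cite{hoye07,reic11}.

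\begin{theorem}
\label{th3}
For every nonconstant Boolean function $F$, total or partial, the following hold.

(a) For symmetric rates,
\begin{equation}
G_{\mathrm{cl}}(F)=\Adv^+(F)\qquad\textrm{and}\qquad G(F)=\Adv^\pm(F)^2 .
\end{equation}

(b) For Metropolis rates, $\Adv^\pm(F)^2\le G(F)\le15\,\Adv^\pm(F)^2$.

(c) For any rate law with $\gamma_2<\infty$, the ratio $G_1(F)/\Adv^\pm(F)^2$ lies between $\gamma_1/\gamma_2$ and $\gamma_2/\gamma_1$.

In cases (a) and (b), $G(F)$ therefore equals $Q(F)^2$ up to universal constant factors.
\end{theorem}

\subsection{Proof of the gain formulas}

\emph{Systems that attain the gain.} Take the Hilbert space $\mathbb C^{\mathcal D}$, with $g_i$ reading the bit $z_i$. Let the single coupling operator be an optimal matrix $\Gamma$ in (\ref{adv}). Then $\lambda(f)=\|\Gamma\|^2$ and $\lambda(g_i)=\|\Gamma_i\|^2$, and Theorem~\ref{th2} gives the lower bounds on $G$ and $G_1$. For $G_{\mathrm{cl}}$, take an optimal nonnegative $\Gamma$ as the weight matrix of a network. In that case $\lambda(f)=\|\Gamma\|$ and $\lambda(g_i)=\|\Gamma_i\|$.

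\emph{Classical upper bound.} Let $\lambda_*=\max_i\lambda(g_i)$, and give each state the numbers $v_{z,i}$ of its bit string $z$. We label the $2N$ possible changes of a bit by $j=(i,c)$, meaning that $g_i$ changes from $c$ to $1-c$. Let $a,b$ attain the maximum (\ref{variational}) in the basis of the network. Put $a^j_x=a_xv_{x,i}^2$ if $g_i(x)=c$, put $b^j_y=b_yv_{y,i}^2$ if $g_i(y)\ne c$, and set all other entries to zero. The dual conditions and the Cauchy--Schwarz inequality give
\begin{equation}
\fl\lambda(f)\le\sum_j\sum_{x,y}k_{xy}\sqrt{a_x^jb_y^j}\le\lambda_*\sum_j\Big(\sum_xa_x^j\sum_yb_y^j\Big)^{1/2}\le\lambda_*\Adv^+(F).
\end{equation}
By (\ref{law}), $G_{\mathrm{cl}}(F)\le\Adv^+(F)$.

\emph{Quantum upper bound.} Now the optimal bases may be entangled across the values of the $g_i$, and there may be many coupling operators. For positive operators $\alpha=\sum a_x|x\rangle\langle x|$ and $\beta=\sum b_y|y\rangle\langle y|$ define
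\begin{equation}
\Phi(B;\alpha,\beta)\equiv\sum_{\nu,x,y}|\langle y|B_\nu|x\rangle|^2\,\Theta(a_x,b_y).
\end{equation}
The function $\Theta$ is either $\sqrt{ab}$, as in (\ref{variational}), or $a\ln(1+b/a)$, as in (\ref{mu}). Both are positive mixtures of one family of functions:
\begin{equation}
\fl\sqrt{ab}=\frac1\pi\int_0^\infty\frac{ab}{a+sb}\,\frac{\rmd s}{\sqrt s},\qquad a\ln\left(1+\frac ba\right)=\int_0^1\frac{ab}{a+sb}\,\rmd s .
\label{mixture}
\end{equation}
For this family, minimizing each matrix element separately gives
\begin{equation}
\fl\sum_{x,y}|\langle y|Z|x\rangle|^2\frac{a_xb_y}{a_x+sb_y}=\min_{Z'+Z''=Z}\left\{\|\beta^{1/2}Z'\|_2^2+s^{-1}\|Z''\alpha^{1/2}\|_2^2\right\},
\label{parallel}
\end{equation}
where terms with $a_x=b_y=0$ are zero. This way of removing the eigenbases goes back to Pusz and Woronowicz \cite{pusz75}.

Write $\cA=\Adv^\pm(F)$, and let $\pi_z$ be the joint spectral projectors of the $g_i$. For $j=(i,c)$, let $B_\nu^j$ be the block of $A_\nu$ that leads from $g_i=c$ to $g_i=1-c$. Using the vectors (\ref{dual}), we define maps from the system to the system together with an auxiliary space,
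\begin{equation}
U_j\equiv\sum_{F(z)=0,\;z_i=c}\pi_z\otimes v_{z,i},\qquad V_j\equiv\sum_{F(z)=1,\;z_i\ne c}\pi_z\otimes v_{z,i}.
\end{equation}
For a family of operators $Z^j$ we set $\cV(Z)\equiv\sum_jV_j^\dagger(Z^j\otimes1)U_j$.

If $F(z)=0$ and $F(z')=1$, then by the second condition in (\ref{dual}) the block $\pi_{z'}A_\nu\pi_z$ appears in $\cV((B_\nu^j)_j)$ with total coefficient 1. No other block appears. Hence
\begin{equation}
B_\nu=\cV\big((B^j_\nu)_j\big).
\label{factor}
\end{equation}
The first condition in (\ref{dual}) says that $\sum_jU_j^\dagger U_j\le\cA$ and $\sum_jV_j^\dagger V_j\le\cA$.

Let $\alpha,\beta$ be density matrices on the two sectors of $f$. Let $\alpha_j$ and $\beta_j$ be the partial traces of $U_j\alpha U_j^\dagger$ and $V_j\beta V_j^\dagger$ over the auxiliary space. They are supported on the sectors $g_i=c$ and $g_i=1-c$, respectively, and
\begin{equation}
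\sum_j\tr\alpha_j\le\cA,\qquad\sum_j\tr\beta_j\le\cA .
\label{traces}
\end{equation}
The row of operators $(V_j^\dagger)_j$ has squared norm at most $\cA$, so
\begin{equation}
\fl\|\cV(Z)\alpha^{1/2}\|_2^2\le\cA\sum_j\|(Z^j\otimes1)U_j\alpha^{1/2}\|_2^2=\cA\sum_j\|Z^j\alpha_j^{1/2}\|_2^2 .
\end{equation}
In the same way, $\|\beta^{1/2}\cV(Z)\|_2^2\le\cA\sum_j\|\beta_j^{1/2}Z^j\|_2^2$.

For each $s$, $\nu$ and $j$, take the splitting of $B_\nu^j$ that attains the minimum (\ref{parallel}) for $\alpha_j,\beta_j$. By (\ref{factor}), the map $\cV$ turns these into a splitting of $B_\nu$. The two norm inequalities bound its cost by $\cA$ times the sum of the individual costs. Summing over $\nu$ and integrating over $s$ as in (\ref{mixture}), we arrive at
\begin{equation}
\Phi(B;\alpha,\beta)\le\cA\sum_j\Phi(B^j;\alpha_j,\beta_j).
\label{key}
\end{equation}

For $\Theta=\sqrt{ab}$, the term $j$ is at most $\lambda_*(\tr\alpha_j\,\tr\beta_j)^{1/2}$. With (\ref{traces}) and the Cauchy--Schwarz inequality, this gives
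\begin{equation}
\lambda(f)\le\Adv^\pm(F)^2\,\max_i\lambda(g_i).
\label{speed}
\end{equation}
Together with Theorem~\ref{th2}, this proves (a) and (c).

For $\Theta=a\ln(1+b/a)$, which is increasing and homogeneous of degree one, the term $j$ is at most $\mu(g_i)(\tr\alpha_j+\tr\beta_j)$. Hence $\mu(f)\le2\cA^2\max_i\mu(g_i)$. Theorem~\ref{th2}(b) then gives $G(F)\le(4e+4)\cA^2<15\cA^2$. \hfill$\square$

\subsection{Examples}

We use symmetric rates in this subsection. Consider $N$ spins and a total function $F$ of their $z$ components. Let $s_F$ be the largest eigenvalue of the graph of single flips that change $F$, known as the spectral sensitivity. It equals $\sqrt N$ for the OR function, $(N+1)/2$ for the majority with $N$ odd, and $N$ for the parity. In general $\sqrt{\deg F}\le s_F\le\deg F$, where $\deg F$ is the degree of $F$ as a real multilinear polynomial. The lower bound comes from Huang's proof of the sensitivity conjecture \cite{huan19,aaro21} and the upper bound from \cite{aaro21}.

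For independent baths, $A_i=\sigma_i^x$. The matrix in (\ref{lambda}) acts on pairs of configurations and preserves their difference modulo 2. Each of its blocks describes a subgraph of the graph of flips, and the block with difference zero describes the whole graph. Hence $\lambda=s_F$. For a common bath, $A=\sum_i\sigma_i^x$ and $\lambda=\|B\|^2=s_F^2$. The maximum powers in these two cases are
\begin{equation}
P_{\max}=\frac2e\,s_F\qquad\textrm{and}\qquad P_{\max}=\frac2e\,s_F^2\ge\frac2e\deg F,
\end{equation}
while a single spin gives $2/e$ in both. A common bath thus squares the gain for every $F$. The superradiant factor $N^2$ is the case of the parity. By (\ref{minlaw}), these powers require a correspondingly fast readout.

For partial functions, the quantum gain can be far more than the square of the classical one. There is a constant $\eta>0$ such that, for arbitrarily large $N$, there are binary linear codes $\mathcal C\subsetneq\mathcal C^\perp$ for which $\mathcal C^\perp$ has distance at least $\eta N$ \cite{cald96}. Choose $w\in\mathcal C^\perp\setminus\mathcal C$, and let $F$ be the encoded bit that distinguishes $\mathcal C$ from $\mathcal C+w$.

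Strings with different $F$ differ in at least $\eta N$ places. For nonnegative $\Gamma$ we therefore have $\sum_i\Gamma_i\ge\eta N\Gamma$ entrywise, so $\Adv^+(F)\le1/\eta$. On the other hand, any set of fewer than $\eta N$ bits is uniformly distributed on both cosets. The acceptance probability of an algorithm with $Q$ queries is a polynomial of degree at most $2Q$ \cite{beal01}, so $Q(F)\ge\eta N/2$. For this observable, no classical network gains more than the constant $1/\eta$, whereas suitable quantum systems gain a factor of order $N^2$.

\section{Conclusion}
\label{sec6}

For symmetric rates, the two-state information machine contains the solution for every finite system with a binary sensor. A many-body system contributes only the effective rate (\ref{lambda}), and up to universal factors the optimal power is the smaller of this rate and the capacity of the readout per unit time. For Metropolis rates the reduction is exact for regular observables, and in general we have determined the maximum power within a factor $2e+2$.

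The largest gain from measuring a Boolean function is then set by its query complexity. For symmetric rates both adversary bounds acquire an exact thermodynamic meaning. The negative weights that distinguish them correspond to interfering amplitudes in the coupling to the bath.

These results hold within the master equation (\ref{master}) and with unrestricted control inside the sectors. The optimal Hamiltonian, and the couplings that attain the largest gain, generally contain many-body terms. We have not determined how much of the gain survives with local interactions only. Sensors with more than two values and delayed feedback also remain open.

\appendix

\section{Protocol for a finite measurement rate}
\label{appa}

By Theorem~\ref{th1} it suffices to consider the two-state system with symmetric rates. Let $\chi=p_1-p_0$, conditioned on all readings, and start from $\chi=0$. Between readings we choose $E_\tau$ such that $\dot\chi=-\zeta\chi$, with a constant $\zeta>0$.

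With $\delta=1-2\epsilon$, the two readings have probabilities $(1\pm\delta\chi)/2$ and lead to $\chi'=(\chi\pm\delta)/(1\pm\delta\chi)$. Averaging over one reading gives
\begin{equation}
\big\langle\sqrt{1-\chi'^2}\big\rangle=\sqrt{1-\delta^2}\,\sqrt{1-\chi^2}.
\label{bhat}
\end{equation}
By Jensen's inequality, $\langle\chi'^2\rangle\le\chi^2+\delta^2$. The capacity is $C=\vartheta(\delta)$, where $\vartheta(u)\equiv\sum_{k\ge1}u^{2k}/[2k(2k-1)]$, and in particular $\delta^2\le2C$. Just before any reading we therefore have
\begin{equation}
\langle\chi^2\rangle\le\frac{\delta^2}{e^{2\zeta t}-1}\le\frac R\zeta .
\end{equation}
On average, a reading lowers $h$ by $C-\vartheta(\delta\chi)\ge C(1-\chi^2)$. Hence
\begin{equation}
\int_0^{nt}\langle\dot h\rangle\,\rmd\tau\ge nC\left(1-\frac R\zeta\right)-\ln2 .
\end{equation}

The function (\ref{phi}) obeys $\varphi(J,K)\le J^2/K$, so the dissipation satisfies
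\begin{equation}
\sv\le\frac{\zeta^2\chi^2}{2\lambda\sqrt{1-\chi^2}}=\frac{\zeta}{2\lambda}\frac{\rmd}{\rmd\tau}\sqrt{1-\chi^2}.
\end{equation}
The square root starts at its largest value, 1. By (\ref{bhat}), each reading lowers its mean by at most $\delta^2\le2C$. The mean dissipation in $n$ periods is thus at most $nC\zeta/\lambda$, and
\begin{equation}
P(t,\epsilon)\ge R\left(1-\frac R\zeta-\frac\zeta\lambda\right).
\end{equation}
The choice $\zeta=\sqrt{R\lambda}$ gives $P\ge R(1-2\sqrt{R/\lambda})$, which is at least $R/3$ for $R\le\lambda/9$.

For larger $R$, we flip the readings at random until the capacity rate has dropped to $\lambda/9$, and obtain $P\ge\lambda/27$. For each $n$ one can fix the best realization of these flips, so the controller needs no randomness. This proves (\ref{minlaw}).

\section{Lower bound for Metropolis rates}
\label{appb}

Fix bases of the two sectors and a number $r>P_{\max}$. For a set $X$ of basis states in sector 0, let $d_y(X)\equiv\sum_{x\in X}k_{xy}$. We first show that
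\begin{equation}
\sum_yd_y(X)\ln^+\frac{d_y(X)}{er}\le r|X|,
\label{sets}
\end{equation}
where $\ln^+$ is the positive part of the logarithm.

Let $Y=\{y:d_y>er\}$, which we may assume to be nonempty, and confine the system to $X\cup Y$. We use a memory-less machine. After the reading 0 all energies are zero. After the reading 1 they are $E_x=0$ and $E_y=-\ln(d_y/r)$. Arbitrarily small shifts make both Hamiltonians nondegenerate. Diagonal states then stay diagonal and obey a classical master equation with the symmetric weights $\sum_\nu|\langle\cdot|A_\nu|\cdot\rangle|^2$.

Over a fixed total duration, let $t$, $\epsilon$ and the shifts tend to zero. All rates are bounded, so the process and its mean heat converge to those of the Markov chain in which the energies follow $f$ instantaneously. This chain jumps from $x$ to $y$ at rate $k_{xy}$ and back at rate $k_{xy}r/d_y$. Including the jumps within $X$ and within $Y$, it is reversible with respect to the weights 1 on $X$ and $d_y/r$ on $Y$. We start it in the corresponding distribution. Net heat is then absorbed only in the jumps from $Y$ to $X$, and (\ref{pmax}) implies
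\begin{equation}
\frac{\sum_{y\in Y}d_y\ln(d_y/r)}{|X|+\sum_{y\in Y}d_y/r}\le P_{\max}<r .
\end{equation}
Rearranging gives (\ref{sets}).

We pass from sets to probability vectors $a,b$ by a ranking argument in the spirit of \cite{wyne72}. For $s\ge0$, concavity of the logarithm gives
\begin{equation}
a\ln(1+b/a)\le as+be^{-s}.
\label{tangent}
\end{equation}
For each $y$, arrange intervals of lengths $k_{xy}$ consecutively on the half-line $\xi\ge0$, in order of decreasing $a_x$. Integrate (\ref{tangent}) over these intervals with $s=2\ln^+(\xi/er)$, for which $\int_0^\infty e^{-s}\rmd\xi=2er$. The intervals belonging to $X_\theta\equiv\{x:a_x>\theta\}$ fill exactly $[0,d_y(X_\theta)]$, and $s$ is nondecreasing in $\xi$. Therefore
\begin{equation}
\fl\sum_xk_{xy}a_x\ln\left(1+\frac{b_y}{a_x}\right)\le2er\,b_y+2\int_0^\infty d_y(X_\theta)\ln^+\frac{d_y(X_\theta)}{er}\,\rmd\theta .
\end{equation}
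We sum over $y$ and use (\ref{sets}) together with $\int_0^\infty|X_\theta|\,\rmd\theta=1$. The result is at most $(2e+2)r$. The same argument applies with the sectors exchanged. Letting $r$ decrease to $P_{\max}$, we obtain $\mu\le(2e+2)P_{\max}$.

\section*{References}
\begin{thebibliography}{99}
\bibitem{szil29} Szilard L 1929 {\it Z. Phys.} {\bf 53} 840
\bibitem{cao09} Cao F J and Feito M 2009 {\it Phys. Rev.} E {\bf 79} 041118
\bibitem{saga10} Sagawa T and Ueda M 2010 {\it Phys. Rev. Lett.} {\bf 104} 090602
\bibitem{buis24} du Buisson J, Sivak D A and Bechhoefer J 2024 {\it Adv. Phys.} X {\bf 9} 2352112
\bibitem{baue14} Bauer M, Barato A C and Seifert U 2014 Optimized finite-time information machine, arXiv:1406.1030
\bibitem{bech15} Bechhoefer J 2015 {\it New J. Phys.} {\bf 17} 075003
\bibitem{tagh21} Taghvaei A, Movilla Miangolarra O, Fu R, Chen Y and Georgiou T T 2021 arXiv:2103.03986
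\bibitem{saha22} Saha T K, Lucero J N E, Ehrich J, Sivak D A and Bechhoefer J 2022 {\it Phys. Rev. Lett.} {\bf 129} 130601
\bibitem{pani26} Panizon E 2026 arXiv:2603.29804
\bibitem{naga25} Nagase R and Sagawa T 2025 {\it Phys. Rev.} E {\bf 112} 024118
\bibitem{taji21} Tajima H and Funo K 2021 {\it Phys. Rev. Lett.} {\bf 127} 190604
\bibitem{rola23} Rolandi A, Abiuso P and Perarnau-Llobet M 2023 {\it Phys. Rev. Lett.} {\bf 131} 210401
\bibitem{funo25} Funo K and Tajima H 2025 {\it Phys. Rev. Lett.} {\bf 134} 080401
\bibitem{jase23} Jaseem N and Mukherjee V 2023 arXiv:2306.12072
\bibitem{oki26} Oki S, Kadono Y, Tojo K, Sagawa T and Funo K 2026 arXiv:2606.27868
\bibitem{liu26} Liu Y, Honma R, Bao R and Van Vu T 2026 arXiv:2611.08564
\bibitem{liuk26} Liu K, Gu J and Chen D 2026 arXiv:2609.24558
\bibitem{akor26} Akoramurthy B, Surendiran B and Cheng X 2026 arXiv:2609.04730
\bibitem{hoye07} H{\o}yer P, Lee T and \v{S}palek R 2007 Negative weights make adversaries stronger {\it Proc. 39th ACM Symp. on Theory of Computing} p 526
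\bibitem{reic11} Reichardt B W 2011 Reflections for quantum query algorithms {\it Proc. 22nd ACM--SIAM Symp. on Discrete Algorithms} p 560
\bibitem{davi78} Davies E B and Spohn H 1978 {\it J. Stat. Phys.} {\bf 19} 511
\bibitem{reml21} Remlein B and Seifert U 2021 {\it Phys. Rev.} E {\bf 103} L050105
\bibitem{funo19} Funo K, Shiraishi N and Saito K 2019 {\it New J. Phys.} {\bf 21} 013006
\bibitem{espo12} Esposito M 2012 {\it Phys. Rev.} E {\bf 85} 041125
\bibitem{pisi96} Pisier G 1996 {\it Mem. Amer. Math. Soc.} {\bf 122} no 585
\bibitem{burd09} Burda Z, Duda J, Luck J M and Waclaw B 2009 {\it Phys. Rev. Lett.} {\bf 102} 160602
\bibitem{amba02} Ambainis A 2002 {\it J. Comput. Syst. Sci.} {\bf 64} 750
\bibitem{barn03} Barnum H, Saks M and Szegedy M 2003 {\it Proc. 18th IEEE Conf. on Computational Complexity} p 179
\bibitem{reic09} Reichardt B W 2009 Span programs and quantum query complexity, arXiv:0904.2759
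\bibitem{spal06} \v{S}palek R and Szegedy M 2006 {\it Theory Comput.} {\bf 2} 1
\bibitem{pusz75} Pusz W and Woronowicz S L 1975 {\it Rep. Math. Phys.} {\bf 8} 159
\bibitem{huan19} Huang H 2019 {\it Ann. Math.} {\bf 190} 949
\bibitem{aaro21} Aaronson S, Ben-David S, Kothari R, Rao S and Tal A 2020 arXiv:2010.12629
\bibitem{cald96} Calderbank A R and Shor P W 1996 {\it Phys. Rev.} A {\bf 54} 1098
\bibitem{beal01} Beals R, Buhrman H, Cleve R, Mosca M and de Wolf R 2001 {\it J. ACM} {\bf 48} 778
\bibitem{wyne72} Wyner A D 1972 {\it Inf. Control} {\bf 20} 176
\end{thebibliography}

\end{document}
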